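# Ascending Price Sequences for Markets of Unknown Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller whose prices never fall gives bidders no reason to delay. For this reason Hajiaghayi, Kleinberg, and Sandholm restricted their automatically designed online mechanisms to non-decreasing prices, but they bounded the resulting loss only when the number of bidders is known. We ask how much is lost, relative to the best adaptive pricing policy, when that number has an arbitrary distribution independent of the bids. For prices announced in advance, with random tie-breaking, we find the exact worst-case answer for every number $k$ of units.

With i.i.d. bids, any adaptive policy can be replaced by one ascending price sequence that keeps a fraction $c_k\ge 1-1/e$ of its expected efficiency at every market size simultaneously. The same holds for revenue when the bid distribution is regular. The constant $c_k$ is explicit and best possible. For one unit it equals $1-1/e$, and it remains best possible for adaptive non-decreasing prices. We also find the exact efficiency ratios for independent and for bounded dependent bids. For independent bids and announced prices that are allowed to fall, we find the exact ratio as well, and it is always at least $0.766$.

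## Introduction

Tickets and pre-orders are often sold on a published schedule in which earlier customers pay less. A customer gains nothing by postponing her arrival, so the schedule resists manipulation. The seller, however, gives up the option of waiting for a high bid and then clearing her stock at a discount.

When the number $n$ of bidders is known and their bids are independent, this option has limited value, since a single price earns a constant fraction of the optimal efficiency in hindsight. When $n$ is random, this argument fails twice. No online mechanism is constant-competitive with the optimum in hindsight (Hajiaghayi, Kleinberg, & Sandholm 2007; Alijani *et al.* 2020). Moreover, a single price can be arbitrarily worse than the best online mechanism (Giambartolomei, Mallmann-Trenn, & Saona 2025). The optimal policy may cut its price before every likely closing date and raise it again each time the market survives.

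Hajiaghayi, Kleinberg, and Sandholm (henceforth HKS) gave a dynamic program, OPTMech, for the best non-decreasing prices under a known distribution of $n$. They showed that for i.i.d. bids the restriction costs no revenue if $n$ has a non-increasing hazard rate. They also noted that their approximation guarantees require $n$ to be known. We study the cost of the restriction for all distributions of $n$.

### Setting

There are $k$ identical units. Unit-demand bidders arrive one at a time, with non-negative values $y_1,y_2,\dots$ of finite mean and known distribution. Only the first $n$ appear. The market size $n$ is independent of the values, and we write $S_t=\Pr(n\ge t)$. When bidder $t$ arrives, the seller learns nothing about $n$ except that $n\ge t$. We compare three classes of mechanisms.

- A **pricing policy** offers each bidder a price, which is $\infty$ once the stock is gone. It also chooses the probability of accepting a bid equal to the price. Both choices may depend on the whole past and on random coins.
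- A **price sequence** fixes all prices and tie-breaking probabilities in advance, and follows them while stock lasts.
- An **ascending sequence** is a price sequence with $p_1\le p_2\le\cdots$.

Ascending sequences are temporally strategyproof in the model of HKS, where bidders cannot report early arrivals. A bidder who reports a late arrival moves back in the line, where the price is no lower and the stock is no larger. Departure reports are ignored.

The *payoff* of a mechanism is its expected efficiency (the total value of the winners) or its expected revenue. Let OPT, SEQ, and ASC be the suprema of the payoff over the three classes, and assume $0<\mathrm{OPT}<\infty$. For independent bids, the efficiency OPT is that of the best online algorithm of any kind, since that algorithm uses thresholds.

**Question 1.** *How small can* $\mathrm{ASC}/\mathrm{OPT}$ *be when the distribution of $n$ is arbitrary?*

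For independent bids we describe offers by quantiles. Let $v_t(q)=\sup\{p:\Pr(y_t\ge p)\ge q\}$. To *offer quantile $q$* is to post $v_t(q)$ and break ties so that the probability of a sale is $q$. This earns

$$R_t(q)=\int_0^q v_t(z)\,dz\quad\text{(efficiency)},\qquad R_t(q)=q\,v_t(q)\quad\text{(revenue)},$$

with $R_t(0)=0$. No other offer with sale probability $q$ earns more. A distribution is *regular* if $q\,v_t(q)$ is concave. For efficiency, and for revenue with regular bids, $R_t$ is continuous and concave on $[0,1]$. We drop the subscript for i.i.d. bids.

### Our contributions

Our constants come from a single curve. For a Poisson variable $Y_\lambda$ of mean $\lambda$, let

$$\mu(\lambda)=\mathbb E\min(Y_\lambda,k),\qquad \delta(\lambda)=\Pr(Y_\lambda<k)=\mu'(\lambda).$$

Put $g=\mu^{-1}$ and $D=\delta\circ g$ on $[0,k)$, with $D(k)=0$. Thus $D(u)$ is the probability that stock remains after Poisson demand has bought $u$ units in expectation. Define $c_k,\phi_k,\psi_k$ by

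$$g(kc_k)-g((k-1)c_k)=1,\qquad \phi_k=D(k\phi_k),\qquad \psi_k=D((k-1)\psi_k). \tag{1}$$

We prove that the following worst-case ratios are exact for every $k$.

| Ratio | Bids | Value | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|---|
| ASC/OPT | i.i.d. | $c_k$ | $1-1/e$ | 0.663 | 0.688 | 0.706 |
| SEQ/OPT | i.i.d. or independent | $\psi_k$ | 1 | 0.788 | 0.768 | 0.766 |
| ASC/OPT | independent | $\phi_k$ | $1/2$ | 0.586 | 0.631 | 0.660 |

The first row holds for efficiency, and for revenue with regular bids. The second holds for both objectives, and the third concerns efficiency.

The first row is our main result. Its proof is a procedure that turns any pricing policy into an ascending sequence. The procedure chooses its quantiles using only the policy's expected sales, and its guarantee holds for each value of $n$ separately. It therefore also applies when $n$ is adversarial: a competitive ratio achieved by a pricing policy, as a function of $n$, is achieved within a factor $1/c_k$ by an ascending sequence.

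The other rows locate the loss. The second measures the cost of announcing prices in advance, and the third shows that the main result needs identical distributions. Finally, for dependent bids in $\{0\}\cup[1,h]$, we show that the efficiency ratio falls to exactly $1/(1+\ln h)$.

### Prior work on online auctions and pricing

For known $n$ and i.i.d. regular bids, one price earns a fraction $1-e^{-k}k^k/k!$ of the optimal revenue (Yan 2011; see also Gallego & van Ryzin 1994). Our result for $k=1$ shows that this constant survives arbitrary uncertainty about $n$, provided prices may rise. Prices restricted so as to deter waiting have been studied for a known selling horizon (Chen & Farias 2018; Chen & Jasin 2024).

Price sequences are known in revenue management as static calendars. Ma, Simchi-Levi, and Zhao (2021) prove guarantees of $1/2$ and $1-O(\sqrt{\log k/k})$ for non-stationary demand, against a linear relaxation. Rusmevichientong, Sumida, and Topaloglu (2020) prove $1/2$ against the optimal policy. Both papers allow several products. For one product, $\psi_k$ is the exact constant against the optimal policy.

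Relaxations for random market size, which weight arrivals by $S_t$, appear in (Aouad & Ma 2023; Bai *et al.* 2023). Our inequality (3) is a $k$-unit form of a constraint used by Papadimitriou *et al.* (2021) to bound online algorithms.

### Prior work on prophet inequalities

The constant $\phi_k$ is due to Chawla, Devanur, and Lykouris (2024), who showed that one price obtains this fraction of the prophet's value when $n$ is known. Jiang, Ma, and Zhang (2023) proved it optimal for a single price, and showed that $1-\phi_k=\Theta(\sqrt{\log k/k})$. Our reduction to the functions $\min(q,\theta)$ is in the spirit of their "type coverage" problem. Applying the single-price theorem to the discounted bids $S_ty_t$ gives $\mathrm{ASC}\ge\phi_k\mathrm{OPT}$ for efficiency. This is the best bound for Question 1 that we can derive from earlier work, and $c_k>\phi_k$ for every $k$.

For one unit and i.i.d. bids, Alijani *et al.* (2020) obtain half of the prophet's value when $n$ has a non-decreasing hazard rate. Giambartolomei, Mallmann-Trenn, and Saona (2025) enlarge this class of distributions. The factor $1/2$ is optimal for all online algorithms, even against a prophet who collects only discounted bids (see Kim & Perchet 2026). So the bound $1-1/e$ cannot be proved by comparison with either prophet, or with any relaxation that dominates one of them.

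## Sales versus availability

We first record how the expected number of sales controls the probability that stock remains. For $u,w\in[0,k)$, define

$$H(u,w)=\left(\int_0^1\frac{dr}{D((1-r)u+rw)}\right)^{-1}.$$

Since $g'=1/D$ and $\mu'=\delta$, for $u<w$ we have

$$H(u,w)=\frac{w-u}{g(w)-g(u)}=\int_0^1\delta\big((1-r)g(u)+r\,g(w)\big)\,dr. \tag{2}$$

**Lemma 2.** *The function $D$ is concave, and $D'<0$ on $(0,k)$. The function $H$ is jointly concave and strictly decreasing in each argument.*

*Proof.* For $\lambda>0$,

$$D'(\mu(\lambda))=\frac{\delta'(\lambda)}{\delta(\lambda)}=-\Big(\sum_{j=0}^{k-1}\frac{(k-1)!}{j!}\,\lambda^{j-k+1}\Big)^{-1}.$$

This is negative and non-increasing in $\lambda$, which proves the claims about $D$ and the monotonicity of $H$. By Cauchy–Schwarz, $H(u,w)$ is the minimum of $\int_0^1 f(r)^2D((1-r)u+rw)\,dr$ over continuous $f$ with $\int_0^1f=1$. A minimum of concave functions is concave. □

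The next lemma is a form of the Poisson comparison in (Chawla, Devanur, & Lykouris 2024). We include a short proof.

**Lemma 3.** *If $Z$ is a finite sum of independent Bernoulli variables, then $\Pr(Z<k)\ge D(\mathbb E\min(Z,k))$.*

*Proof.* The claim is immediate if $\Pr(Z<k)$ is $0$ or $1$. Otherwise choose $\lambda$ with $\delta(\lambda)=\Pr(Z<k)$, and let $d_j=\Pr(Z=j)-\Pr(Y_\lambda=j)$.

The generating polynomial of $Z$ has only real roots. By Newton's inequalities, the sequence $j!\Pr(Z=j)$ is log-concave, and it has no internal zeros. Hence $\{j:d_j\ge0\}$ is an interval. This interval contains some $j\ge k$, because $\sum_{j\ge k}d_j=0$.

So the negative terms among $d_0,\dots,d_{k-1}$ come first. These $k$ terms sum to zero, and therefore $\Pr(Z\le j)\le\Pr(Y_\lambda\le j)$ for all $j<k$. It follows that $\mathbb E\min(Z,k)\ge\mu(\lambda)$. Now apply the decreasing function $D$. □

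**Lemma 4.** *Each equation in (1) has a unique solution in $(0,1]$, and $\phi_k<c_k<\psi_k$. For $k\ge2$ we have $\psi_k<\frac{k}{k-1}\phi_k$. The sequence $\phi_k$ is non-decreasing.*

*Proof.* By (2), the first equation says $c=H((k-1)c,kc)$. Its right side decreases continuously from $1$ to $0$ as $c$ goes from $0$ to $1$, so there is a unique solution. The other two right sides are also continuous, non-increasing, and equal to $1$ at $0$.

The inequalities $D(kc_k)<c_k<D((k-1)c_k)$ give $\phi_k<c_k<\psi_k$. Then $D((k-1)\psi_k)>D(k\phi_k)$ gives $(k-1)\psi_k<k\phi_k$.

For the last claim we show the number of units as a subscript. Choose $\lambda,\lambda'$ with $\delta_k(\lambda)=\delta_{k+1}(\lambda')=\phi_k$. The function $f(z)=\delta_{k+1}(\lambda'z)-\delta_k(\lambda z)$ vanishes at $0$, $1$, and $\infty$. Its derivative has the sign of $1-Cze^{(\lambda-\lambda')z}$ for some $C>0$, so it starts positive and has at most two zeros. Thus $f\ge0$ on $[0,1]$ and $f\le0$ on $[1,\infty)$.

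Now $\mu_k(\lambda)/k=\phi_k$ is the fraction of $\int_0^\infty\delta_k(\lambda z)\,dz$ contributed by $[0,1]$. The corresponding fraction $\mu_{k+1}(\lambda')/(k+1)$ is therefore at least $\phi_k$. Hence $D_{k+1}((k+1)\phi_k)\ge\phi_k$, which gives $\phi_{k+1}\ge\phi_k$. □

All three constants are therefore $1-\Theta(\sqrt{\log k/k})$, and uniform bounds reduce to finitely many evaluations. The table gives $c_k\ge1-1/e$ for all $k$, since $c_k>\phi_4>1-1/e$ when $k\ge4$.

Similarly, $\psi_k\ge0.766$ for all $k$. For $k=2,\dots,14$, both $\delta(\lambda)$ and $\mu(\lambda)/(k-1)$ exceed $0.766$ at $\lambda=0.86$, $1.66$, $2.46$, $3.265$, $4.1$, $4.9$, $5.7$, $6.5$, $7.5$, $8$, $9$, $10$, $11$, respectively. For $k=15$, the value $\lambda=12$ shows that $\phi_{15}>0.77$.

We end with notation for independent bids. Run a pricing policy on the whole sequence $y_1,y_2,\dots$, and define:

- $Q_t$, the conditional probability of a sale to bidder $t$ given the past;
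- $m_t=\sum_{i\le t}\mathbb EQ_i$, the expected number of sales to the first $t$ bidders;
- $a_t$, the probability that bidder $t$ finds a unit in stock.

The policy earns at most $\mathbb E R_t(Q_t)$ from bidder $t$. Markov's inequality, applied to the remaining stock, gives

$$a_t\le\min(1,\,k-m_{t-1}). \tag{3}$$

For a sequence of quantiles $q_1,q_2,\dots$, let $Z_t$ be a sum of independent Bernoulli variables with means $q_1,\dots,q_t$. Its expected sales and availability are $M_t=\mathbb E\min(Z_t,k)$ and $A_t=\Pr(Z_{t-1}<k)$. It earns $A_tR_t(q_t)$ from bidder $t$. We have

$$M_t-M_{t-1}=A_tq_t,\qquad A_t\ge D(M_{t-1}), \tag{4}$$

where the inequality is Lemma 3.

## I.i.d. bids: lower and upper bounds

**Theorem 5.** *Let the bids be i.i.d., and let the objective be efficiency, or revenue with a regular distribution. For every pricing policy there is one ascending sequence whose payoff, at every fixed market size, is at least $c_k$ times that of the policy. In particular, $\mathrm{ASC}\ge c_k\,\mathrm{OPT}$ for every distribution of $n$.*

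**Theorem 6.** *For every $k$, every $\varepsilon>0$, and either objective, there is an i.i.d. instance with $\mathrm{ASC}\le(c_k+\varepsilon)\mathrm{OPT}$. In this instance $n$ takes two values, and the bid distribution is bounded, atomless, and (for revenue) regular. For $k=1$ the bound holds for all pricing policies whose prices never decrease.*

OPTMech optimizes over non-decreasing prices that may react to the stock. If arbitrary prices and random tie-breaking are allowed, that class contains the ascending sequences. Theorem 5 then supplies a guarantee for it that does not require $n$ to be known, and by Theorem 6 the guarantee is exact for one unit.

### Example: one unit

The construction is easiest to picture when $k=1$. Let $c=1-1/e$. We want the sequence to have sold its unit by step $t$ with probability at least $cm_t$. The probability that it still holds the unit must then lie below the curve $1-cm_t$. Its quantiles are non-increasing exactly when this probability is log-convex in $t$. So we take the greatest log-convex minorant of $1-cm_t$, in analogy with the ironing of Myerson (1981).

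The resulting sequence sells ahead of schedule, which could leave it without stock when a high bid arrives. Two facts limit the damage. The minorant never drops below $1/e$, and the sequence is exactly on schedule whenever its quantile changes. The general proof uses analogues of both facts.

### Selling $k$ units

*Proof of Theorem 5.* Write $c=c_k$. We first treat market sizes up to a fixed $N$.

> **Algorithm IRON**
>
> **Input:** the expected sales $m_1,\dots,m_N$ of a pricing policy
>
> **Output:** quantiles $q_1\ge\dots\ge q_N$
>
> Set $s=0$. While $s<N$:
> 1. Find the least $r\in[0,1]$ such that setting $q_{s+1}=\dots=q_N=r$ gives $M_t\ge cm_t$ for all $s<t\le N$.
> 2. Let $s'$ be the largest $t\in(s,N]$ at which equality holds.
> 3. Fix $q_{s+1}=\dots=q_{s'}=r$, and set $s=s'$.

Call each interval $(s,s']$ a *phase*. In the first phase $r=1$ is feasible, since it gives $M_t=\min(t,k)\ge m_t$. In each later phase the previous value of $r$ is feasible. So the least $r$ exists, and it never increases.

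If $r>0$, minimality and continuity force equality at some $t$. If $r=0$, then $M_t=M_s=cm_s\le cm_t$ by induction, so equality holds at every $t$. The algorithm is thus well defined, and

$$M_t\ge cm_t\ \text{ for all }t\le N,\quad\text{with equality at }0\text{ and at the end of each phase.} \tag{5}$$

In particular, $M_t\le ck<k$ throughout.

*Step 1: the sequence keeps enough stock.* We claim that

$$\sum_{t\le n}A_t\ \ge\ c\sum_{t\le n}a_t\qquad\text{for all }n\le N. \tag{6}$$

Consider a phase $(s,s']$ with quantile $r$, and let $\bar A$ be the average of $A_t$ over it. By (4) and the convexity of $g$, each $t$ in the phase satisfies

$$r=\frac{M_t-M_{t-1}}{A_t}\le (M_t-M_{t-1})\,g'(M_{t-1})\le g(M_t)-g(M_{t-1}).$$

Summing gives $r(s'-s)\le g(M_{s'})-g(M_s)$. If $r>0$, it follows from (2) that

$$\bar A=\frac{M_{s'}-M_s}{r(s'-s)}\ge H(M_s,M_{s'}).$$

If $r=0$, the same conclusion follows from $A_t\ge D(M_s)=H(M_s,M_s)$. In both cases, (5) and Lemma 2 give $\bar A\ge H(cm_s,ck)$.

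If $m_s\le k-1$, then $H(cm_s,ck)\ge H(c(k-1),ck)=c$. If $k-1<m_s<k$, then $g(ck)-g(cm_s)\le1$ by (1), so $H(cm_s,ck)\ge c(k-m_s)$. This last bound is trivial when $m_s=k$. Using (3), we get

$$\bar A\ \ge\ c\min(1,k-m_s)\ \ge\ c\,a_t\qquad\text{for every }t\text{ in the phase}.$$

Since $A_t$ is non-increasing, its average over any initial part of the phase is at least $\bar A$. Summing over the complete phases up to $n$, and over the initial part of the next one, proves (6).

*Step 2: the payoff functions $\min(q,\theta)$.* Fix $\theta\in[0,1]$ and $n\le N$. We claim that

$$\sum_{t\le n}A_t\min(q_t,\theta)\ \ge\ c\sum_{t\le n}\mathbb E\min(Q_t,\theta). \tag{7}$$

Since $Q_t=0$ when the stock is gone, $\mathbb E\min(Q_t,\theta)$ is at most $\theta a_t$. It is also at most $m_t-m_{t-1}$.

Let $s$ be the number of indices $t\le N$ with $q_t>\theta$. If $n\le s$, then (7) follows from (6). Otherwise, observe that $s$ is $0$ or the end of a phase, so $M_s=cm_s$. By (5) and (6), the left side of (7) is

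$$\theta\sum_{t\le s}A_t+M_n-M_s\ \ge\ c\Big(\theta\sum_{t\le s}a_t+m_n-m_s\Big),$$

which is at least the right side.

*Step 3: all market sizes and all payoff functions.* Let $N\to\infty$ along a subsequence on which every $q_t$ converges. The limiting quantiles are non-increasing. For fixed $n$ and $\theta$, the left side of (7) is continuous in $q_1,\dots,q_n$. So the limit satisfies (7) for all $n$ and $\theta$.

Let $q^*$ maximize $R$, and put $\hat R(q)=R(\min(q,q^*))$. Then $\hat R\ge R$, and $\hat R$ is continuous, concave, non-decreasing, and zero at $0$. Its piecewise linear interpolants converge to it uniformly, and each is a non-negative combination of functions $\min(q,\theta)$. Hence (7) implies

$$\sum_{t\le n}A_t\hat R(q_t)\ \ge\ c\sum_{t\le n}\mathbb E\hat R(Q_t)\ \ge\ c\sum_{t\le n}\mathbb E R(Q_t).$$

Offer the quantiles $\min(q_t,q^*)$. This is an ascending sequence. Lowering quantiles only increases availability, so it earns at least $A_t\hat R(q_t)$ from bidder $t$. □

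### A market with two possible sizes

The proof above is tightest for a policy that sells $k-1$ units at once, holds the last one for a rare high bid, and then clears it. We build a market in which this is a good policy. The bids combine a common low value with a rare high one, as is usual in bounds for a single price (see, e.g., Arnosti & Ma 2022). The chance of an early closing is what rewards the initial sales.

*Proof of Theorem 6.* Fix $\sigma\in(0,1)$ and $b>0$, to be chosen below. Let $L$ be a large integer, $T=L^2$, and $T'=L^2+L^3$. The market size is $T'$ with probability $\sigma$, and $T$ otherwise. The payoff function is

$$R(q)=\min(q,L^{-1})+bL\min(q,L^{-4}).$$

For efficiency it arises from $v=R'$ (the left derivative). For revenue it arises from the regular distribution with $v(q)=R(q)/q$.

To remove atoms, add $(1-q)/L$ to $v(q)$. This keeps $R$ concave and changes the payoff of any rule for choosing quantiles by at most $k/L$. After this change, non-decreasing prices have non-increasing quantiles. It therefore suffices to bound non-increasing quantile sequences under the displayed $R$. All $o(1)$ terms below refer to $L\to\infty$ and are uniform over sequences.

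*A good policy.* The policy has three stages.

1. Among the first $T$ bidders, offer quantile $L^{-1}$ as long as at least two units remain, and quantile $0$ otherwise. This earns at least $k-1-o(1)$.
2. Offer quantile $L^{-4}$ to the next $L^3-L^2$ bidders. With probability at least $1-1/L$ none of them buys, and each offer earns at least $b/L^3$. This stage earns at least $b-o(1)$.
3. Offer quantile $L^{-1}$ to the last $L^2$ bidders. This earns at least $1-o(1)$.

The last two stages occur with probability $\sigma$, so

$$\mathrm{OPT}\ge k-1+\sigma(1+b)-o(1). \tag{8}$$

*A bound for sequences.* Capping the quantiles of a sequence at $1/L$ preserves their monotonicity and cannot lower the payoff, so assume $q_t\le1/L$. Put $\Lambda_t=\sum_{i\le t}q_i$. By the theorem of Barbour and Hall (1984), the total variation distance between $Z_t$ and $Y_{\Lambda_t}$ is at most $\sum_{i\le t}q_i^2/\Lambda_t\le1/L$. (It is zero if $\Lambda_t=0$.)

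Let $u=\mu(\Lambda_T)$ and $w=\mu(\Lambda_{T'})$. Since $R(q)\le q+b/L^3$, the payoff of any price sequence is at most

$$(1-\sigma)u+\sigma w+\frac{\sigma b}{L^3}\sum_{t=T}^{T'-1}\delta(\Lambda_t)+o(1). \tag{9}$$

If the quantiles are non-increasing, then $\Lambda_t$ is concave in $t$ and lies above its chord on $[T,T']$. As $\delta$ is decreasing, (2) bounds the average of $\delta(\Lambda_t)$ in (9) by $H(u,w)+L^{-3}$. The payoff is then at most

$$(1-\sigma)u+\sigma w+\sigma b\,H(u,w)+o(1). \tag{10}$$

*The parameters.* Let $c=c_k$, $u^*=(k-1)c$, and $w^*=kc$. Differentiating (2) and using (1), we find that the gradient of $H$ at $(u^*,w^*)$ is $(-\alpha,-\beta)$, where

$$\alpha=1-\frac{c}{D(u^*)},\qquad \beta=\frac{c}{D(w^*)}-1.$$

For $k=1$ the derivative in $u$ is one-sided. Both numbers are positive, since $D(w^*)<c<D(u^*)$. By Lemma 2, $H$ lies below its tangent plane, so

$$\alpha u+\beta w+H(u,w)\le c\,\big(\alpha(k-1)+\beta k+1\big).$$

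Choose $\sigma=\beta/(\alpha+\beta)$ and $b=1/\beta$. Dividing by $\alpha+\beta$ shows that (10) is at most $c\,(k-1+\sigma(1+b))+o(1)$. Comparison with (8) proves the bound on ASC.

Finally, let $k=1$. Let $W_t(q)$ be the best payoff from bidders $t,t+1,\dots$ over non-increasing quantile sequences bounded by $q$, given that the unit is unsold. Then $W_{T'+1}=0$ and

$$W_t(q)=\sup_{q'\le q}\big[S_tR(q')+(1-q')W_{t+1}(q')\big].$$

Rejected bids are independent of the future. By backward induction, the same recursion bounds every policy whose prices never decrease. □

## Changing the assumptions

### Sequences that may fall

We next allow announced prices to move in either direction. The bids then need not be identically distributed, and regularity is unnecessary.

**Theorem 7.** *For independent bids, any distribution of $n$, and either objective, $\mathrm{SEQ}\ge\psi_k\,\mathrm{OPT}$. The constant is best possible, even for i.i.d. bids and two possible market sizes.*

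*Proof.* Write $\psi=\psi_k$. For $0\le m\le k$ we have

$$D(\psi m)\ge\psi\min(1,k-m). \tag{11}$$

On $[0,k-1]$ this follows from (1) and the monotonicity of $D$. On $[k-1,k]$ it holds at both endpoints, and hence throughout by concavity.

Given a policy, we construct quantiles with $M_t=\psi m_t$ for all $t$. If this holds at $t-1$, then (3), (4), and (11) give $A_t\ge\psi a_t$. If $\mathbb EQ_t=0$, set $q_t=0$. Otherwise set $q_t=\psi\,\mathbb EQ_t/A_t$. This maintains the invariant, and $q_t\le z_t:=\mathbb EQ_t/a_t\le1$.

Let $\bar R_t$ be the concave envelope of $R_t$. Then $\bar R_t(q)/q$ is non-increasing. Together with Jensen's inequality, conditional on stock being available, this gives

$$A_t\bar R_t(q_t)\ \ge\ \psi\,\mathbb EQ_t\,\frac{\bar R_t(z_t)}{z_t}\ =\ \psi\,a_t\bar R_t(z_t)\ \ge\ \psi\,\mathbb ER_t(Q_t).$$

Since $R_t$ is upper semicontinuous, $\bar R_t(q_t)$ is attained by a lottery over two quantiles with mean $q_t$. Draw these lotteries independently and in advance. Multiplying the last display by $S_t$ and summing shows that the random sequence earns at least $\psi$ times the policy's payoff. Some realization does at least as well.

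Tightness is trivial for $k=1$. For $k\ge2$, let $B=-1/D'((k-1)\psi)$, and use the market from the proof of Theorem 6 with $b=B/\sigma$. By (8), $\mathrm{OPT}\ge k-1+B-o(1)$. In (9) we have $\delta(\Lambda_t)\le D(u)$, so every sequence earns at most $u+BD(u)+\sigma k+o(1)$. The concave function $u+BD(u)$ is maximized at $u=(k-1)\psi$, where it equals $\psi(k-1+B)$. Let $L\to\infty$ and then $\sigma\to0$. □

### Independent bids

For ascending sequences, identical distributions do matter. The positive half of the next theorem is the argument of Chawla, Devanur, and Lykouris (2024), applied to discounted bids.

**Theorem 8.** *For independent bids, any distribution of $n$, and the efficiency objective, $\mathrm{ASC}\ge\phi_k\,\mathrm{OPT}$. The constant is best possible, even for known $n$.*

*Proof.* By monotone convergence, it suffices to compare payoffs from the first $N$ bidders, where $S_N>0$. If $N\le k$, the price $0$ is optimal. Otherwise choose a threshold $\tau\ge0$ and a tie-breaking probability such that the number $Z$ of variables $S_1y_1,\dots,S_Ny_N$ clearing $\tau$ satisfies $\mathbb E\min(Z,k)=k\phi_k$.

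The prices $\tau/S_t$, followed by $\infty$ after bidder $N$, are ascending. By Lemma 3, each of the $N$ bidders finds stock with probability $A_t\ge D(k\phi_k)=\phi_k$. The efficiency is therefore

$$\tau k\phi_k+\sum_{t\le N}A_t\,\mathbb E(S_ty_t-\tau)^+\ \ge\ \phi_k\Big(k\tau+\sum_{t\le N}\mathbb E(S_ty_t-\tau)^+\Big).$$

The expression in parentheses bounds the expected sum of the $k$ largest $S_ty_t$. It therefore bounds the payoff of every policy from these bidders.

For tightness, let $B=-1/D'(k\phi_k)$, and let three groups of bidders arrive in order:

1. $L^2$ bidders, each of value $1+1/L$ with probability $1/L$, and $0$ otherwise;
2. one bidder of value $BL$ with probability $1/L$, and $0$ otherwise;
3. $k$ bidders of value $1$.

Refusing the first group and then posting price $1$ earns $k+B-o(1)$.

Given an ascending sequence, let $\Lambda$ be the expected number of positive bids in the first group that clear their prices, and let $u=\mu(\Lambda)$. By the Poisson approximation used above, the first two groups contribute at most $u+BD(u)+o(1)$. By concavity this is at most $\phi_k(k+B)+o(1)$.

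The third group contributes only if one of its prices is at most $1$. In that case every positive bid in the first group clears its price, and stock survives that group with probability $o(1)$. □

### Dependent bids

A random market size is one kind of dependence among the bids that the seller sees. No constant guarantee extends to general dependence. The positive half below is the familiar logarithmic bound for bids of bounded range (see, e.g., Ball & Queyranne 2009).

**Theorem 9.** *For arbitrarily dependent bids in $\{0\}\cup[1,h]$, where $h>1$, and the efficiency objective, $\mathrm{ASC}\ge\mathrm{OPT}/(1+\ln h)$. For every $k$ the constant is best possible, even for adaptive policies whose prices never decrease.*

*Proof.* Post one random price $p$, with mass $1/(1+\ln h)$ at $1$ and density $1/(p(1+\ln h))$ on $(1,h]$. Accept all ties. Let $K(p)$ be the smaller of $k$ and the number of bids that are at least $p$. The efficiency is at least $pK(p)$, whose average over $p$ is

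$$\frac{K(1)+\int_1^hK(p)\,dp}{1+\ln h}.$$

The numerator is the sum of the $k$ largest bids. Some fixed price does at least as well in expectation.

For tightness, put $z_j=h^{j/L}$, and draw $J\in\{1,\dots,L\}$ with $\Pr(J\ge j)=1/z_{j-1}$. There are $L$ rounds of $2k$ bidders. In round $j$, the first $k$ bidders have value $z_j$ if $J\ge j$, and the last $k$ have value $z_{j-1}$ if $J=j$. All other values are $0$. Refusing all first halves and posting price $1$ to all second halves earns

$$k\,\mathbb Ez_{J-1}=k\big(1+(L-1)(1-h^{-1/L})\big)\ \longrightarrow\ k(1+\ln h).$$

A policy with non-decreasing prices never sells to a positive bid in a second half. To do so in round $j$, its price would have to stay below $z_j$ through the first half, and that would exhaust its stock.

Let $\xi_j$ be its expected sales in the first half of round $j$, given $J\ge j$. The bids seen up to that point are the same as when $J=L$, so $\sum_j\xi_j\le k$. Its efficiency is $\sum_j\xi_jz_j/z_{j-1}\le kh^{1/L}$, which tends to $k$. □

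## Conclusions and open problems

With i.i.d. bids, uncertainty about market size can put the prophet out of reach and defeat every single price. An ascending schedule nevertheless keeps at least a $1-1/e$ fraction of the best adaptive efficiency, and of the best adaptive revenue for regular bids. Equation (1) gives the exact worst-case fraction for each supply.

For $k\ge2$ we have not determined the exact ratio of non-decreasing prices that react to past sales. It is at least $c_k$, and for efficiency with atomless bids it is larger when $k$ is large. Indeed, the rehearsal algorithm of Azar, Kleinberg, and Weinberg (2014) obtains a $1-O(1/\sqrt k)$ fraction of the prophet's value, and its acceptance threshold never decreases. Running it on the variables $S_ty_t$ gives non-decreasing prices with the same guarantee against OPT. The exact constant is open even for $k=2$.

Our impossibility results concern posted prices, and do not cover temporally strategyproof mechanisms that use rebates. It would also be interesting to know how quickly the i.i.d. ratio moves from $c_k$ toward $\psi_k$ when a schedule may contain a bounded number of price cuts.
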